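# Large-Margin Sample Complexity by Rounding and Swapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Sabato, Srebro and Tishby showed that the γ-adapted-dimension governs the sample complexity of large-margin learning on every independently sub-Gaussian distribution. We give short proofs of both of their bounds. The upper bound follows from rounding the contribution of the high-variance directions to an integer. The lower bound follows from writing down one bad margin-error minimizer, whose norm is controlled by a swapping symmetry and Chebyshev's inequality. Neither proof uses fat-shattering, chaining, nets or eigenvalues of random matrices.

## 1 Introduction

This paper concerns the number of examples $m(\epsilon,\gamma,D)$ that margin-error minimization needs in order to reach excess error $\epsilon$ on a given distribution $D$. Sabato, Srebro and Tishby [1] introduced a function $k_\gamma$ of the covariance spectrum, and proved that

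$$
\Omega(k_\gamma)\;\le\; m(\epsilon,\gamma,D)\;\le\;\tilde O\!\left(\frac{k_\gamma}{\epsilon^2}\right). \tag{1}
$$

The result holds for independently sub-Gaussian data with arbitrary labels, whenever $0<\epsilon<\frac14-\ell^*_\gamma(D)$, where $\ell^*_\gamma(D)$ is the optimal margin error. The hidden constants depend only on the relative sub-Gaussian moment $\rho$.

We prove (1) under the same hypotheses, in the explicit form

$$
\frac{k_\gamma}{512\rho^4}\;\le\; m(\epsilon,\gamma,D)\;\le\; C\,\frac{k_\gamma}{\epsilon^2}\ln\frac{2k_\gamma}{\epsilon}, \tag{2}
$$

where $C$ is an absolute constant.

The larger saving is in the lower bound. The original proof shows that *every* labeling of a random sample can be realized with a margin, by bounding a random quadratic form over an entire sphere. However, one predictor is enough to defeat the learner, provided that it is right on the training sample and wrong on a second sample. We write such a predictor as a sum of $m$ terms. Swapping examples between the two samples shows that the terms are uncorrelated, so it suffices to bound each term separately. This reduces the problem to the distance of one random vector from a fixed subspace.

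### Related work

The closest works are [1] and its journal version [2]. In [1], the upper bound combines a fat-shattering estimate, a general learning theorem for the fat-shattering dimension, and a sub-Gaussian truncation. In [2] it is extended to all distributions, using a covering lemma for sums of function classes, pseudo-dimension, Sudakov minoration and chaining. We keep the split into high- and low-variance directions from these papers, and the ramp-loss approach of [2, 3]. Rounding replaces their covering arguments by the standard bound for a finite union of classes, used for instance in [4].

Both [1] and [2] derive the lower bound from the smallest eigenvalue of the Gram matrix. Later techniques bound smallest eigenvalues under weak moment assumptions [5, 6]. Our argument removes the need for any such bound. The use of a second sample to defeat the learner comes from [1]. To the best of our recollection, the use of two opposite predictors to avoid transduction appears in [2], and we claim no novelty for it. Controlling an inverse through the distance of each row from the span of the others is a familiar idea in random matrix theory [7, 8], and so is the moment computation in Lemma 6.1. What we add is the rounded loss of Section 4 and the swapping argument of Section 5.

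## 2 Problem setting and definitions

We use the setting of [1]. Let $D$ be the law of $(X,Y)\in\mathbb R^d\times\{\pm1\}$, with marginal $D_X$ and $\mathbb E\|X\|^2<\infty$. For a predictor $w$ in the Euclidean unit ball, put

$$
\ell(w,D)=\mathbb P[Y\langle w,X\rangle\le0],\qquad
\ell_\gamma(w,D)=\mathbb P[Y\langle w,X\rangle\le\gamma],
$$

and let $\ell^*_\gamma(D)=\inf_{\|w\|\le1}\ell_\gamma(w,D)$. The corresponding frequencies on a sample $S$ are $\hat\ell(w,S)$ and $\hat\ell_\gamma(w,S)$.

**Definition 2.1.** A *margin-error minimization (MEM) algorithm* $\mathcal A$ receives a labeled sample $S$ and an unlabeled test sample $\tilde S_X$, both of size $m$. It returns a minimizer $\mathcal A_\gamma(S,\tilde S_X)$ of $\hat\ell_\gamma(\cdot,S)$ over the unit ball. We call it *inductive* if it ignores $\tilde S_X$.

For independent $S,\tilde S\sim D^m$, let

$$
\ell_m(\mathcal A_\gamma,D)=\mathbb E\,\hat\ell\big(\mathcal A_\gamma(S,\tilde S_X),\tilde S\big).
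$$

For an inductive algorithm this equals $\mathbb E\,\ell(\mathcal A_\gamma(S),D)$. The *sample complexity* $m(\epsilon,\gamma,D)$ is the least positive integer $m_0$ such that $\ell_m(\mathcal A_\gamma,D)\le\ell^*_\gamma(D)+\epsilon$ for all $m\ge m_0$ and all MEM algorithms.

### Sub-Gaussian distributions

**Definition 2.2.** We write $D_X\in\mathcal D^{\rm sg}_\rho$, and call $D_X$ *independently sub-Gaussian with relative moment $\rho$*, if in some orthonormal basis the coordinates of $X$ are independent and each coordinate $\xi$ satisfies

$$
\mathbb E e^{t\xi}\le \exp\big(\rho^2t^2\,\mathbb E[\xi^2]/2\big)\qquad\text{for all }t\in\mathbb R.
$$

The family grows with $\rho$, so we take $\rho\ge1$. We use only two consequences of this inequality:

$$
\mathbb E\xi=0,\qquad \mathbb E\xi^4\le12\rho^4(\mathbb E\xi^2)^2. \tag{3}
$$

The first follows by letting $t\to0$ from both sides. For the second, scale so that $\mathbb E\xi^2=1$, and set $t=2/\rho$ in $t^4\,\mathbb E\xi^4/24\le\mathbb E\cosh(t\xi)\le e^{\rho^2t^2/2}$.

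## 3 The γ-adapted-dimension

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\mathbb E[XX^\top]$.

**Definition 3.1 ([1]).** The *γ-adapted-dimension* of $D_X$ is

$$
k_\gamma=\min\Big\{k\ge1:\ \sum_{j>k}\lambda_j\le\gamma^2k\Big\}.
$$

Replacing $X$ by $X/\gamma$ and the margin by $1$ changes neither the losses nor this dimension. **In all proofs we therefore take $\gamma=1$ and write $k=k_\gamma$.**

The upper bound uses the inequality in the definition. The lower bound uses minimality, in the following form.

**Lemma 3.2.** $\sum_j\min(\lambda_j/\gamma^2,1)\ge k_\gamma-1$.

*Proof.* Assume $k\ge2$, since otherwise there is nothing to prove. If $\lambda_k\ge1$, the first $k$ terms sum to $k$. If $\lambda_k<1$, the sum is at least $\sum_{j>k-1}\lambda_j$, which exceeds $k-1$ by minimality. ∎

## 4 A sample complexity upper bound using rounding

We need three textbook facts. Below, $\sigma_1,\dots,\sigma_m$ are independent uniform signs.

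* **Contraction** [9, Lemma 26.9]. If $A\subset\mathbb R^m$ is bounded and $\phi_1,\dots,\phi_m$ are 1-Lipschitz, then $\mathbb E\sup_{t\in A}\sum_i\sigma_i\phi_i(t_i)\le\mathbb E\sup_{t\in A}\sum_i\sigma_it_i$.

* **Bounded differences** [10, Sections 2.5 and 6.1]. If a function $F$ of $m$ independent variables changes by at most $c$ when one variable changes, then $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2mc^2/8}$ for all $t$. Consequently, any $N$ such functions satisfy $\mathbb E\max_qF_q\le\max_q\mathbb EF_q+c\sqrt{(m\ln N)/2}$.

* **Counting cells** [11, Section 6.1]. A list of $H$ affine inequalities $\langle a,u_h\rangle\le c_h$ in the variable $a\in\mathbb R^k$ has at most $\sum_{j\le k}\binom Hj\le(H+1)^k$ patterns of truth values. (This is the bound on the open cells of a hyperplane arrangement. Raising all $c_h$ slightly puts a witness of each pattern in an open cell.)

**Theorem 4.1 (Upper bound).** For every $D$, every $m\ge1$ and every MEM algorithm $\mathcal A$,

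$$
\ell_m(\mathcal A_\gamma,D)\le\ell^*_\gamma(D)+6\sqrt{\frac{k_\gamma\ln(11mk_\gamma)}{m}}.
$$

*Proof.* In an eigenbasis of $\mathbb E[XX^\top]$, split $z=yx$ as $(u,v)$ and $w$ as $(a,b)$, where $u,a\in\mathbb R^k$ hold the first $k$ coordinates. Then $\mathbb E\|v\|^2\le k$ and $\|b\|\le1$.

Let $\phi$ equal $1$ on $(-\infty,1]$, equal $0$ on $[2,\infty)$, and be linear in between. Define the rounded loss

$$
f_w(z)=\phi\big(\lceil2\langle a,u\rangle\rceil+2\langle b,v\rangle\big).
$$

The argument of $\phi$ lies between $2\langle w,z\rangle$ and $2\langle w,z\rangle+1$, so

$$
\mathbf 1[\langle w,z\rangle\le0]\le f_w(z)\le\mathbf 1[\langle w,z\rangle\le1]. \tag{4}
$$

The expected training margin error of $\mathcal A$ is $\mathbb E\min_w\hat\ell_1(w,S)\le\ell_1^*(D)$. By (4) and symmetrization,

$$
\ell_m(\mathcal A_1,D)-\ell^*_1(D)
\le\frac1m\,\mathbb E\sup_w\sum_{i=1}^m\big(f_w(\tilde z_i)-f_w(z_i)\big)
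\le\frac2m\,\mathbb E\sup_w\sum_{i=1}^m\sigma_if_w(z_i). \tag{5}
$$

Fix the points $z_i=(u_i,v_i)$. Let $R_i=\lceil2\|v_i\|\rceil+2$, and let $q_i(a)$ be the integer $\lceil2\langle a,u_i\rangle\rceil$ clipped to $[-R_i,R_i]$. Since $|2\langle b,v_i\rangle|\le R_i-2$, clipping does not change the loss:

$$
f_w(z_i)=\phi\big(q_i(a)+2\langle b,v_i\rangle\big).
$$

The vector $q(a)$ is determined by the truth values of the inequalities $2\langle a,u_i\rangle\le j$, for $i\le m$ and integers $-R_i\le j<R_i$. There are $H=2\sum_iR_i$ of these, so $q(a)$ takes at most $(H+1)^k$ values.

For each such value $q$, put

$$
F_q(\sigma)=\sup_{\|b\|\le1}\sum_i\sigma_i\,\phi\big(q_i+2\langle b,v_i\rangle\big).
$$

Contraction gives $\mathbb E_\sigma F_q\le2\,\mathbb E_\sigma\|\sum_i\sigma_iv_i\|\le2(\sum_i\|v_i\|^2)^{1/2}$. Flipping one sign changes $F_q$ by at most $2$. Hence

$$
\mathbb E_\sigma\sup_w\sum_i\sigma_if_w(z_i)\le\mathbb E_\sigma\max_qF_q\le2\Big(\sum_i\|v_i\|^2\Big)^{1/2}+\sqrt{2mk\ln(H+1)}.
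$$

Now average over the sample. We have $\mathbb E\sum_i\|v_i\|^2\le mk$ and $\mathbb EH+1\le m(4\sqrt k+6)+1\le11mk$. By Jensen's inequality, the right side of (5) is at most

$$
\big(4+2\sqrt{2\ln(11mk)}\big)\sqrt{k/m}\;\le\;6\sqrt{k\ln(11mk)/m}.\qquad∎
$$

## 5 Sample complexity lower bounds using distances to subspaces

We next show that learning fails if a typical example is far from the span of the other examples. This step assumes nothing about the coordinates or the labels. The matrix $T$ in the statement will later be used to shrink the high-variance directions.

**Theorem 5.1.** Let $T$ be a symmetric $d\times d$ matrix of operator norm at most $1$, and let $r>0$. Suppose that independent $x_1,\dots,x_{2m}\sim D_X$ satisfy

$$
\mathbb P\big[\operatorname{dist}\big(Tx_1,\operatorname{span}\{Tx_2,\dots,Tx_{2m}\}\big)<r\gamma\big]\le p.
$$

Then some inductive MEM algorithm has $\ell_m(\mathcal A_\gamma,D)\ge\frac12-m\,(p+8/r^2)$.

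*Proof.* Draw $2m$ independent examples $(x_i,y_i)$ from $D$. Call the first half $S$ and the second half $S'$. Let $z_i=y_iTx_i$, and let $h_i$ be the component of $z_i$ orthogonal to $\operatorname{span}\{z_j:j\ne i\}$. Let $G$ be the event that $\|h_i\|\ge r$ for all $i$. The labels affect neither the spans nor the distances, so $\mathbb P[G]\ge1-2mp$.

Set $g_i=h_i/\|h_i\|^2$ on $G$, and $g_i=0$ otherwise. Then $\|g_i\|\le1/r$ always, and $\langle g_i,z_j\rangle=\mathbf 1[i=j]$ on $G$. Define

$$
\Delta_i=g_i-g_{m+i},\qquad w=2T\sum_{i=1}^m\Delta_i.
$$

On $G$ we have $y_j\langle w,x_j\rangle=2$ for all $j\le m$, so $w$ has no margin errors on $S$.

*Swapping one pair bounds the norm.* Exchanging examples $i$ and $m+i$ preserves the joint law and the event $G$. It negates $\Delta_i$ and leaves every other $\Delta_j$ unchanged. Thus $\mathbb E\langle\Delta_i,\Delta_j\rangle=0$ for $i\ne j$, and

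$$
\mathbb E\|w\|^2\le4\sum_{i=1}^m\mathbb E\|\Delta_i\|^2\le\frac{16m}{r^2}.
$$

By Markov's inequality, the event $\mathcal E=G\cap\{\|w\|\le1\}$ has probability at least $1-2mp-16m/r^2$.

*Swapping all pairs bounds the error.* Exchanging $S$ and $S'$ preserves $\mathcal E$ and negates $w$. Since $\ell(w,D)+\ell(-w,D)\ge1$,

$$
\mathbb E\big[\mathbf 1_{\mathcal E}\,\ell(w,D)\big]\ge\tfrac12\,\mathbb P[\mathcal E]\ge\tfrac12-m\,(p+8/r^2). \tag{6}
$$

Fix a value of $S'$ for which the expectation over $S$ alone is at least the right side of (6). Let $\mathcal A$ return $w(S,S')$ when $(S,S')\in\mathcal E$, and any margin-error minimizer otherwise. This is an inductive MEM algorithm with the claimed error. ∎

## 6 A lower bound for independently sub-Gaussian distributions

The hypothesis of Theorem 5.1 can be checked by computing a mean and a variance.

**Lemma 6.1.** Let $\xi\in\mathbb R^d$ have independent centered coordinates with $\mu_j=\mathbb E\xi_j^2\le1$ and $\mathbb E\xi_j^4\le\kappa\mu_j^2$, where $\kappa\ge2$. For a fixed subspace $L$, the variable $Q=\operatorname{dist}(\xi,L)^2$ satisfies

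$$
\mathbb EQ\ge\sum_j\mu_j-\dim L,\qquad \operatorname{Var}Q\le\kappa\,\mathbb EQ.
$$

*Proof.* Let $P$ be the orthogonal projection onto $L^\perp$, so that $Q=\xi^\top P\xi$ and $\mathbb EQ=\sum_jP_{jj}\mu_j$. The first claim follows from $\sum_j(1-P_{jj})\mu_j\le\sum_j(1-P_{jj})=\dim L$. For the second, the summands in

$$
Q-\mathbb EQ=\sum_jP_{jj}(\xi_j^2-\mu_j)+2\sum_{i<j}P_{ij}\xi_i\xi_j
$$

are pairwise uncorrelated. Using $\kappa\ge2$, then $\mu_i\le1$ and $\sum_iP_{ij}^2=P_{jj}$, we get

$$
\operatorname{Var}Q\le\kappa\sum_{i,j}P_{ij}^2\mu_i\mu_j\le\kappa\sum_jP_{jj}\mu_j=\kappa\,\mathbb EQ.\qquad∎
$$

**Theorem 6.2 (Lower bound).** Let $D_X\in\mathcal D^{\rm sg}_\rho$ and $\gamma>0$. For every $m\ge1$, some inductive MEM algorithm has

$$
\ell_m(\mathcal A_\gamma,D)\ge\frac12-\frac{128\rho^4m}{k_\gamma}.
$$

In particular, $m(\epsilon,\gamma,D)\ge k_\gamma/(512\rho^4)$ whenever $\epsilon<\frac14-\ell^*_\gamma(D)$.

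*Proof.* Assume $m\le k/4$, since otherwise the bound is negative. Work in the basis of independent coordinates. By (3) they are centered, so after reordering their variances are $\lambda_1,\dots,\lambda_d$.

Let $T$ be diagonal with entries $1/\sqrt{\max(\lambda_j,1)}$. Then $\xi=Tx_1$ satisfies the hypotheses of Lemma 6.1 with $\mu_j=\min(\lambda_j,1)$ and $\kappa=12\rho^4$.

Condition on $x_2,\dots,x_{2m}$ and take $L=\operatorname{span}\{Tx_2,\dots,Tx_{2m}\}$. Lemmas 3.2 and 6.1 give $\mathbb EQ\ge(k-1)-(2m-1)\ge k/2$. By Chebyshev's inequality,

$$
\mathbb P[Q<k/4]\le\mathbb P\big[Q<\tfrac12\mathbb EQ\big]\le\frac{4\kappa}{\mathbb EQ}\le\frac{96\rho^4}{k}.
$$

Apply Theorem 5.1 with $r^2=k/4$ and $p=96\rho^4/k$. Since $p+8/r^2\le128\rho^4/k$, this proves the first claim.

For every $m\le k/(512\rho^4)$, some MEM algorithm therefore has error at least $\frac14>\ell^*_1(D)+\epsilon$. This proves the second claim. ∎

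## 7 Summary and consequences

Solving the bound of Theorem 4.1 for $m$ gives the right side of (2), and Theorem 6.2 gives the left side. This proves the main result of [1], namely its Theorems 4.4 and 6.3, for every conditional distribution of the labels. The assumption in [1] that $k_\gamma$ exceed a threshold $L_0$ is not needed. The auxiliary results of [1] on fat-shattering and Gram matrices are bypassed, and we do not reprove them.

**Heavier tails.** Theorem 4.1 needs only second moments. Theorem 6.2 uses sub-Gaussianity only through (3). Hence (1) holds for all distributions with independent centered coordinates satisfying $\mathbb E\xi^4\le\kappa(\mathbb E\xi^2)^2$, where $\kappa\ge2$. The lower bound becomes $k_\gamma/(32\kappa+128)$.

**The high-probability formulation.** The journal version [2] considers inductive algorithms, and requires excess error at most $\epsilon$ with probability $1-\delta$. Both proofs cover this formulation too.

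For the upper bound, take $\gamma=1$ and fix any $w_0$ in the unit ball. By (4),

$$
\ell(\mathcal A_1(S),D)\le\hat\ell_1(w_0,S)+\sup_w\Big(\mathbb Ef_w-\frac1m\sum_if_w(z_i)\Big).
$$

The expected supremum is at most the right side of (5), and changing one example changes the whole expression by at most $2/m$. By bounded differences, the bound of Theorem 4.1 holds for $\ell(\mathcal A_\gamma(S),D)$ with probability at least $1-\delta$, after adding $\sqrt{2\ln(1/\delta)/m}$.

For the lower bound, at least one of $w$ and $-w$ has error at least $\frac12$. The symmetry behind (6) therefore also gives

$$
\mathbb P\big[\mathcal E\text{ and }\ell(w,D)\ge\tfrac12\big]\ge\tfrac12\mathbb P[\mathcal E].
$$

Fixing a suitable $S'$ yields an inductive MEM algorithm whose error is at least $\frac12$ with probability at least $\frac12-128\rho^4m/k_\gamma$. So for $D_X\in\mathcal D^{\rm sg}_\rho$, $\delta<\frac12$ and $\epsilon<\frac12-\ell^*_\gamma(D)$, at least $(\frac12-\delta)\,k_\gamma/(128\rho^4)$ examples are required.
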